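# LIE PRIMES: INPUT-DRIVEN MARKOV CHAINS AND QUANTUM CHANNELS DO NOT DECOMPOSE INTO TAME STACKS OF SMALL HEADS

Claude

*Autonomous unpublished manuscript*

## Abstract

Every finite automaton decomposes into permutations and resets, so depth can replace transition structure in finite state tracking. Recent state-space models (SSMs) extend this picture to uncertain states, with rotations in place of permutations and contraction in place of resets. We show that the decomposition itself does not extend, even approximately. We work with real-valued inputs, exact arithmetic, and worst-case error over all lengths. Stacks may have any depth and width, and their updates are *tame* (o-minimally definable), as in standard networks.

First, for $n\ge5$, no tame stack of linear or nonlinear heads of dimension at most $n-4$ tracks a state probability of an input-driven $n$-state Markov chain better than a constant. Dimension $n-1$ suffices for exact tracking. Second, one quantum-channel head of even qudit dimension $d\ge4$ computes a quantity on which a bounded, continuous, tame stack beats a constant only if one of its heads is not a scaled rotation and has dimension at least $d^2/4-2$. The obstructions are noncompact simple Lie algebras. For a class of tasks generated by a connected matrix group, bounded continuous tame stacks of scaled rotations can be exact if the Lie algebra does not contain $\mathfrak{sl}_2(\mathbb R)$, and are no better than a constant if it does.

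## 1 Introduction

The transition family of an SSM determines what one layer can track (Merrill et al., 2024). For finite automata, depth removes much of the difference between families. By the theorem of Krohn & Rhodes (1965), layers that can permute and reset can be stacked to emulate any automaton (Grazzi et al., 2025; Siems et al., 2025). Apart from resets, the only components that a cascade cannot break up are the finite simple groups, the *primes* of the theory.

CPTP-SSM (Anonymous, 2027) uses this decomposition as a guide to tracking continuous groups under uncertainty. Permutations become rotations, resets become contractions, and quantum channels supply both. In its noisy-rotation experiments, general channels outperform scalar-gated rotations. Its real-world models use many qubit heads, because composing transitions in qudit dimension $d$ costs order $d^6$.

This leaves open whether the analogy is a theorem. If it were, a deep stack of rotations and gates would approximate every channel recurrence, and large dissipative heads would be a convenience. Lower bounds based on finite groups cannot settle the question, since rotations represent every finite group. Obstructions to exact simulation (Krener, 1977; Heo et al., 2026) do not settle it either, since a contracting recurrence is approximated at all lengths from a finite window of its inputs.

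We give a negative answer for tame stacks, with real-valued inputs and error measured over all lengths. The $n$-state Markov chain is almost irreducible. Any tame stack that beats a constant guess has a head of dimension at least $n-3$, even if nonlinear recurrences, hard switching, unbounded states and an arbitrary readout are allowed (Theorem 2). Six states therefore defeat every tame diagonal SSM and every tame PD-SSM, although the latter emulates all finite automata. For bounded continuous tame stacks, we also obtain tasks on which rotation heads of unlimited size do not help (Theorem 4). One example is a channel head with $d=4$ and Kraus rank two. Another is the mean of a planar heading whose increments depend on a hidden three-state mode.

The proofs have two parts. A stack with no head that can carry a given simple Lie algebra must confuse a whole open set of products in the corresponding group. Uncertainty then lets the task accumulate these small confusions into the largest possible error, while the stack sees no difference. In this sense simple Lie algebras are primes of state tracking under uncertainty. They include the noncompact ones, although a compact transition monoid has no noncompact closed subgroup.

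## 2 Background

### 2.1 Stacks of Recurrent Units

A *stack* has state $y=(y^1,\dots,y^h)$ with $y^i\in\mathbb R^{k_i}$, a fixed initial state, and updates

$$y^i_t=F^i\big(u_t,\;y^1_{t-1},\dots,y^i_{t-1}\big),\tag{1}$$

where $u_t$ is the input token. We call $y^i$ a *unit*, or head, of dimension $k_i$. The output is $o(y_t)$ for a readout $o$. We write $F_w$ for the map that a word $w$ induces on the state.

The new states of lower units are functions of the arguments in (1), so a unit may read them too. Copies of the token and short convolutions are provided by further one-dimensional units. A diagonal or block-triangular layer is a sequence of units, one for each diagonal block. Thus (1) includes SSMs of any depth and width, with tokenwise networks and residual connections between layers.

The *error* of a stack on a task is the supremum, over all nonempty input words, of the distance between its output and the target. Following Rochau (2027), a stack is *continuous* if the closure $Y$ of its reachable states is compact, and $o$ and every $F_u$ are continuous on $Y$. The term therefore includes boundedness.

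### 2.2 Tame Maps

Fix an o-minimal expansion of the real field, and call its definable sets and maps *tame*. One choice is $\mathbb R_{\mathrm{an,exp}}$ (van den Dries et al., 1994). It contains arithmetic, comparisons, roots, $\exp$, $\log$, and analytic functions on compact boxes, and it is closed under composition. It covers ReLU, sigmoid, softmax, hardmax, normalization, the polar normalization of CPTP-SSM, and trigonometric functions of bounded arguments. A stack is *tame* if every $F^i$ is tame jointly in token and state.

We use four standard facts. The first two are in van den Dries (1998).

**(O1)** A tame set is a finite union of tame $C^2$ submanifolds, and its dimension is the largest of theirs. Inside a tame manifold of dimension $D$, the boundary of a tame set has dimension less than $D$, and a tame map is $C^2$ outside a closed tame set of dimension less than $D$. A tame family of sets of dimension at most $e$, indexed by $\mathbb R^k$, has a union of dimension at most $e+k$.

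**(O2)** A tame family of nonempty sets has a tame choice function.

**(O3)** In a uniformly bounded tame family, each member of dimension at most $e$ is covered by $C\varepsilon^{-e}$ balls of radius $\varepsilon$, for all $\varepsilon\in(0,1)$. The constant $C$ depends only on the family (Yomdin & Comte, 2004).

**(O4)** A Hausdorff limit of closures of members of a uniformly bounded tame family is tame (Marker & Steinhorn, 1994; Lion & Speissegger, 2004).

We also need the waist inequality.

**Theorem 1 (Gromov).** *Let $1\le k\le D$. There is $c>0$ such that every continuous map from the closed unit ball of $\mathbb R^D$ to $\mathbb R^k$ has a level set whose $\varepsilon$-neighbourhood in the ball has volume at least $c\varepsilon^k$, for all $\varepsilon\in(0,1)$.*

Gromov (2003) and Memarian (2011) prove this for spheres. The version for balls follows by composing with the projection from $S^{D+1}$, which is 1-Lipschitz and preserves normalized volume (Akopyan & Karasev, 2017).

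### 2.3 Channels and Lie Groups

A channel is a completely positive trace-preserving (CPTP) map. It acts affinely on the Bloch vector $x\in\mathbb R^{n^2-1}$ of an $n\times n$ density matrix $\rho$, which lists the coordinates of $\rho-I/n$. In the *classical* case, states are diagonal, channels are column-stochastic matrices, and $x\in\mathbb R^{n-1}$. In both cases, $x\mapsto Ax$ is a channel whenever $\|A\|$ is small. Indeed, at $A=0$ the Choi matrix is positive definite, or the stochastic matrix has positive entries.

Throughout, $G\subset GL_m(\mathbb R)$ is a connected Lie subgroup with simple Lie algebra $\mathfrak g$, and $D=\dim G$. Such a group is a closed semialgebraic set of matrices. For this and the other standard facts on Lie groups below, see Onishchik & Vinberg (1990). Let $c(\mathfrak g)$ be the least codimension of a proper subalgebra of $\mathfrak g$. The classical bound

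$$c(\mathfrak{sl}_m(\mathbb R))\ge m-1\tag{2}$$

is recalled in Appendix A.1.

## 3 Method

### 3.1 State Tracking with Uncertainty at All Lengths

The first task is to track the distribution of a finite state under uncertain transitions.

**Definition 1 (Chain task).** *The tokens are arbitrary column-stochastic $n\times n$ matrices $M_t$. The target is the probability $e_n^\top M_t\cdots M_1e_1$.*

One affine unit of dimension $n-1$ solves this task exactly. The constant output $1/2$ has error $1/2$.

In the second task, a planar rotation depends on a hidden system.

**Definition 2 (Probed task).** *Fix an $n$-level state $\rho_*$ and a tame family of channels $\Phi_u$. The task state $(\rho,z)$ starts at $(\rho_*,1)$. A token is either a work letter $u$ or a probe $V\in U(n)$, acting by*

$$u:\ (\rho,z)\mapsto(\Phi_u[\rho],\,z),\qquad V:\ (\rho,z)\mapsto(\rho_*,\;z\operatorname{Tr}(V\rho)).\tag{3}$$

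*The target is $z$. In the classical case the probes are diagonal.*

Since $|z|\le1$, the constant output $0$ has error $1$. One CPTP head of qudit dimension $2n$ solves the task exactly, with state

$$\rho\otimes\frac12\begin{pmatrix}1&\bar z\\ z&1\end{pmatrix}.$$

A work letter acts on the first factor. A probe applies $V$ controlled by the second factor, and then replaces the first factor by $\rho_*$. For a word $v$ of work letters, let $\rho_v$ be the hidden state reached from $\rho_*$.

**Definition 3 (Containment).** *A probed task with Bloch space $\mathbb R^m$ contains $G\subset GL_m(\mathbb R)$ if both of the following hold.*

1. *For some $\lambda>0$, some length, and every $g$ in a nonempty open subset of $G$, a work word of that length acts as $x\mapsto\lambda gx$.*
2. *The Bloch vector of some $\rho_v$ is not fixed by $G$.*

The next definition gives the continuous counterpart of a permutation-reset automaton.

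**Definition 4 (Group-reset unit).** *Let $K$ be a semialgebraic group of invertible affine maps of $\mathbb R^k$. A unit is a $K$-reset unit if, for every token and every lower state, its update of its own state is constant or belongs to $K$. It is conformal if $K$ is the group of maps $x\mapsto aQx+b$ with $a>0$ and $Q\in O(k)$.*

Conformal units are the scaled rotations of the abstract, with reflections, offsets and resets allowed. They include real and complex scalar gates, unitary heads of every dimension, and scalar-gated unitary heads. By Krohn–Rhodes, conformal stacks emulate every finite automaton.

### 3.2 Blind Stacks

Let $O\subset G$ be nonempty, open, bounded and semialgebraic. Consider a stack whose tokens are the elements of $O$. A *fibre from $y$* is a nonempty set

$$X(y,L,y')=\{g_L\cdots g_1:\ g_i\in O,\ \ F_{g_L}\circ\dots\circ F_{g_1}(y)=y'\}.$$

It collects the products that the stack cannot distinguish when it arrives at $y'$ after $L$ steps. Concatenation gives

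$$X(y',L',y'')\,X(y,L,y')\subset X(y,L+L',y'').\tag{4}$$

Let $B_\delta=\{s\in G:\|s-I\|_2\le\delta\}$.

**Definition 5 (Blindness).** *The stack is blind if, from every state, some fibre has nonempty interior in $G$. It is uniformly blind if there are $L_0$ and $\delta>0$ such that, from every state, some fibre of length at most $L_0$ contains a set $gB_\delta$.*

**Proposition 1 (Blindness).** *A tame stack is blind if each unit either has dimension less than $c(\mathfrak g)$, or is a $K$-reset unit for a group $K$ whose Lie algebra contains no copy of $\mathfrak g$.*

**Proposition 2 (Uniform blindness).** *A tame stack is uniformly blind if each unit has dimension less than $c(\mathfrak g)$.*

Neither proposition assumes continuity, and the small units may be nonlinear.

### 3.3 Irreducibility

We now turn blindness into lower bounds on error. All proofs are in Appendix A.

**Theorem 2 (Markov chains).** *Let $n\ge5$. Every tame stack whose units have dimension at most $n-4$ has error at least $1/2$ on the $n$-state chain task, for every readout.*

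A single one-dimensional unit can run any finite automaton, so this bound does not come from finite groups.

For probed tasks, blindness need not be uniform, because approximate tracking already forces exact memory.

**Theorem 3 (Approximation forces exactness).** *Suppose a continuous stack, not necessarily tame, has error less than $1$ on a probed task. Then there is $y\in Y$ such that, for all work words $v$ and $v'$,*

$$F_v(y)=F_{v'}(y)\ \Longrightarrow\ \rho_v=\rho_{v'}.$$

The reason is that a probe of strength $\theta$ separates the phases of two runs by order $\theta$, and reduces their moduli only by order $\theta^2$. Arbitrarily small differences can thus be accumulated with almost no loss.

**Theorem 4 (Lie primes).** *Suppose a probed task contains $G$. Consider a continuous tame stack in which each unit either has dimension less than $c(\mathfrak g)$, or is a $K$-reset unit for a group $K$ whose Lie algebra contains no copy of $\mathfrak g$. Its error on the task is at least $1$.*

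When the work letters come from a connected group, this is the only obstruction for conformal stacks.

**Theorem 5 (All or nothing).** *Let $\Gamma\subset GL_m(\mathbb R)$ be a connected semialgebraic group, and let $N$ be a compact semialgebraic neighbourhood of its identity. Consider a probed task whose work channels are $x\mapsto\lambda gx$ for $g\in N$, with $\lambda>0$ fixed. Assume that the $\Gamma$-orbit of the initial Bloch vector spans $\mathbb R^m$.*

1. *If the Lie algebra of $\Gamma$ contains a copy of $\mathfrak{sl}_2(\mathbb R)$, every continuous tame conformal stack has error at least $1$.*
2. *Otherwise, some continuous tame conformal stack has error $0$.*

## 4 Consequences

**Necessity of large dissipative heads.** Depth, width and unitary heads together cannot replace a general channel.

**Corollary 1 (Qudit dimension and Kraus rank).** *For every even $d\ge4$, one CPTP head of qudit dimension $d$ exactly solves a probed task with the following property. Every continuous tame stack with error less than $1$ has a non-conformal unit of dimension at least $d^2/4-2$. For $d=4$, Kraus rank two suffices for the head.*

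The head itself has real dimension $d^2-1$, so the quadratic order is optimal. A continuous tame stack of CPTP heads needs a non-unitary head of qudit dimension at least $d/2$. In particular, qubit channels combined with unitary heads of unlimited size fail at $d=6$.

**Continuous group tracking with correlated noise.** The obstruction also appears in a classical sensing problem. Let a hidden mode $q\in\{1,2,3\}$ start at $1$, and let a heading $\varphi$ start at $0$. Each token specifies three planar rotations and a stochastic matrix. The heading turns by the rotation assigned to the current mode, and the mode then moves according to the matrix.

**Corollary 2 (Mean heading).** *One CPTP head with $d=6$ tracks $\mathbb E[e^{i\varphi_t}]$ exactly. Every continuous tame conformal stack has error at least $1$.*

With independent increments, one complex gate suffices. The hard instance can be chosen so that every subgroup of its closed transition semigroup is abelian (Appendix A.7). The subgroups therefore give no sign of the obstruction.

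**Comparison of transition structures.** Table 1 lists the resulting bounds.

| Transition structure | Example model | Unit dimension | Fails on chain task with $n=$ | Fails on channel head with $d=$ |
|---|---|---|---|---|
| Real diagonal or triangular | Mamba | 1 | 5 | 4 |
| Complex diagonal | S5, LRU | 2 | 6 | 4 |
| Column-one-hot × diagonal | PD-SSM | 2 | 6 | – |
| Qubit channel | CPTP-SSM, $d=2$ | 3 | 7 | 6 |
| Any structure of head size $k$ | DeltaProduct | $k$ | $k+4$ | $2\lceil\sqrt{k+3}\,\rceil$ |
| Scaled rotation of any size | Gated CPTP-SSM, $r=1$ | any | – | 4 |

Table 1: **Tasks on which no tame stack beats a constant over all lengths, at any depth or width.** The last column assumes a continuous stack, and remains valid when conformal units of any size are added. A dash means that no claim is made. Appendix A.8 justifies the entries.

## 5 Conclusion

For tame stacks with real-valued inputs, uncertain state tracking at all lengths has primes that finite automata lack. Markov chains require a head of nearly their full dimension. Under boundedness and continuity, channels require a non-conformal head of dimension quadratic in $d$, however many rotation heads are available. Large dissipative heads thus provide expressivity that depth cannot supply.

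**Limitations and future work.** The bounds are worst-case, and the failing sequences may be very long. They do not cover finite alphabets or non-tame updates. Theorem 2 does not allow large rotation heads, and Theorem 4 requires continuity. The hard channel tasks have $d\ge4$, so they say nothing about the independent-noise $SO(3)$ benchmark of Anonymous (2027). They also do not separate channels from Householder products with sufficiently large heads, which can carry $\mathfrak{sl}_m(\mathbb R)$.

## Reproducibility statement

The paper contains no experiments. Appendix A proves the results from the facts in Section 2 and standard Lie theory.

## References

S. Aaronson and A. Drucker. Advice coins for classical and quantum computation. In *ICALP*, 2011.

A. Akopyan and R. Karasev. A tight estimate for the waist of the ball. *Bull. London Math. Soc.*, 49, 2017.

Anonymous. CPTP-SSM: Expanding state tracking to continuous groups with uncertainty. Under review at *ICLR*, 2027.

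G. Carlsson and J. Yu. A prime decomposition of probabilistic automata. arXiv:1503.01502, 2015.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries, A. Macintyre, and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.*, 140, 1994.

R. Freivalds. Probabilistic two-way machines. In *MFCS*, 1981.

R. Grazzi, J. Siems, A. Zela, J. K. H. Franke, F. Hutter, and M. Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. In *ICLR*, 2025.

M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 13, 2003.

G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman, and B. L. Sabatini. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573, 2026.

A. J. Krener. A decomposition theory for differentiable systems. *SIAM J. Control Optim.*, 15, 1977.

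K. Krohn and J. Rhodes. Algebraic theory of machines. I. *Trans. Amer. Math. Soc.*, 116, 1965.

J.-M. Lion and P. Speissegger. A geometric proof of the definability of Hausdorff limits. *Selecta Math.*, 10, 2004.

O. Maler. A decomposition theorem for probabilistic transition systems. *Theoret. Comput. Sci.*, 145, 1995.

D. Marker and C. Steinhorn. Definable types in o-minimal theories. *J. Symbolic Logic*, 59, 1994.

Y. Memarian. On Gromov's waist of the sphere theorem. *J. Topol. Anal.*, 3, 2011.

W. Merrill, J. Petty, and A. Sabharwal. The illusion of state in state-space models. In *ICML*, 2024.

C. C. Moore. Amenable subgroups of semi-simple groups and proximal flows. *Israel J. Math.*, 34, 1979.

A. L. Onishchik and E. B. Vinberg. *Lie Groups and Algebraic Groups*. Springer, 1990.

A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

D. Rochau. Orbit: State tracking with orthogonal and triangular state-space models. arXiv:2612.47027, 2027.

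M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. In *ICLR*, 2026.

J. Siems, T. Carstensen, A. Zela, F. Hutter, M. Pontil, and R. Grazzi. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. In *NeurIPS*, 2025.

J. Siems, R. Grazzi, K. Pöppel, K. Kalinin, H. Ballani, and B. Rahmani. Learning state-tracking from code using linear RNNs. arXiv:2602.14814, 2026.

A. Terzić, N. Menet, M. Hersche, T. Hofmann, and A. Rahimi. Structured sparse transition matrices to enable state tracking in state-space models. In *NeurIPS*, 2025.

Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer, 2004.

## A Proofs and Additional Results

### A.1 Products of Tame Sets

If multiplication fails to increase dimension, a Lie subalgebra is responsible.

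**Lemma 1 (Products).** *Let $H$ be a semialgebraic matrix group. Let $X,X'\subset H$ be nonempty tame sets with $\dim(X'X)=\dim X$. There are a subalgebra $\mathfrak h\subset\operatorname{Lie}(H)$ and a point $x\in X$ such that:*

1. *$\exp(\xi)x\in X$ for all sufficiently small $\xi\in\mathfrak h$;*
2. *$x'^{-1}T_{x'}X'_0\subset\mathfrak h$ for every tame $C^2$ submanifold $X_0'\subset X'$ and every $x'\in X_0'$.*

*In particular, $\dim\mathfrak h\ge\dim X'$.*

*Proof.* Choose a tame $C^2$ submanifold $X_0\subset X$ of dimension $\dim X$, and put

$$\mathfrak h=\{\xi\in\operatorname{Lie}(H):\ \xi x\in T_xX_0\text{ for all }x\in X_0\}.$$

Smooth vector fields tangent to $X_0$ are closed under brackets, and their flows locally preserve $X_0$. Hence $\mathfrak h$ is a subalgebra, and the first claim holds at every $x\in X_0$.

The multiplication map $X_0'\times X_0\to H$ has an image of dimension at most $\dim X_0$. Its rank is therefore at most $\dim X_0$ everywhere. At $(x',x)$, the image of its differential is

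$$(T_{x'}X_0')\,x+x'\,T_xX_0 .$$

The second summand already has dimension $\dim X_0$, so it contains the first. This gives $(x'^{-1}T_{x'}X_0')\,x\subset T_xX_0$ for all $x\in X_0$, which is the second claim. □

*Proof of (2).* Let $\mathfrak h\subset\mathfrak g=\mathfrak{sl}_m(\mathbb R)$ be a subalgebra of codimension $c>0$. Its orthogonal space $\mathfrak h^\perp$ under the trace form has dimension $c$. Take $0\ne\xi\in\mathfrak h^\perp$. Invariance of the form gives $[\mathfrak h,\xi]\subset\mathfrak h^\perp$, so $\dim[\mathfrak g,\xi]\le2c$. The centralizer of a nonscalar $m\times m$ matrix has dimension at most $(m-1)^2+1$, so $\dim[\mathfrak g,\xi]\ge2m-2$. □

### A.2 Proof of Proposition 1

We add the units one at a time. The empty stack is blind, since $O$ is a fibre. Suppose the lower stack is blind, and add one unit.

**A unit of dimension $k<c(\mathfrak g)$.** Fix any state of the enlarged stack. From its lower part there is a lower fibre of dimension $D$. This is a union of fibres of the enlarged stack, indexed by the final state of the new unit in $\mathbb R^k$. By (O1), one of them has dimension at least $D-k$.

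Now fix $y$, and let $X$ be a fibre from $y$ of the largest possible dimension. Let $X'$ be a fibre of dimension at least $D-k$ from the endpoint of $X$. By (4) and maximality, $\dim(X'X)=\dim X$. Lemma 1 gives a subalgebra of codimension at most $k$, which must be all of $\mathfrak g$. Its first claim shows that $X$ has interior.

**A $K$-reset unit.** Let $\bar y_0$ be the lower part of the given state. Repeated use of blindness gives lower states $\bar y_1,\bar y_2,\dots$ and lengths $L_i$ such that each $X(\bar y_{i-1},L_i,\bar y_i)$ has interior. Let $W_i$ be the tame set of words of length $L_i$ that lead from $\bar y_{i-1}$ to $\bar y_i$.

A word $w\in W_i$ has a product $\tau(w)\in G$. It also determines the lower trajectory from $\bar y_{i-1}$, and so induces a map $\kappa_i(w)$ on the new unit. This map is constant or lies in $K$.

Suppose first that $\kappa_i(w)$ is constant for some $i\ge2$ and $w\in W_i$. Follow an arbitrary word of $W_1$ by fixed words of $W_2,\dots,W_{i-1}$, and then by $w$. All these concatenations have the same endpoint, and their products have interior.

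Otherwise, for $i\ge2$, define the tame sets

$$S_i=\{(\tau(w),\kappa_i(w)):w\in W_i\}\subset G\times K .$$

Choose $j\ge2$ so that $X=S_j\cdots S_2$ has the largest possible dimension. Then $\dim(S_{j+1}X)=\dim X$. Let $\mathfrak h\subset\mathfrak g\oplus\mathfrak k$ be the subalgebra from Lemma 1, where $\mathfrak k=\operatorname{Lie}(K)$.

By (O1) and (O2), $S_{j+1}$ contains the graph of a tame $C^2$ map on an open subset of $G$. Hence $\mathfrak h$ projects onto $\mathfrak g$. It follows that $\mathfrak h\cap(\mathfrak g\oplus0)$ is an ideal of $\mathfrak g$.

If this ideal were zero, $\mathfrak h$ would embed in $\mathfrak k$. The surjection $\mathfrak h\to\mathfrak g$ splits by Levi's theorem, so $\mathfrak k$ would contain a copy of $\mathfrak g$. This is excluded, and simplicity gives $\mathfrak g\oplus0\subset\mathfrak h$.

By Lemma 1, $X$ contains $O'\times\{\kappa\}$ for a nonempty open $O'\subset G$ and one $\kappa\in K$. Precede the corresponding words by a fixed word of $W_1$. They have a common endpoint in the enlarged stack, and their products have interior. □

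### A.3 Proof of Proposition 2

We repeat the argument for small units on limits of fibres.

**Limits.** Fix a nonprincipal ultrafilter on $\mathbb N$. "Almost all $j$" means all $j$ in some member of it. For uniformly bounded sets $X_j\subset G$, let $\lim X_j$ be the set of ultralimits of sequences with $x_j\in X_j$ for almost all $j$. If it is nonempty, it is the Hausdorff limit of the closures along the ultrafilter. A compact set disjoint from $\lim X_j$ is disjoint from almost all $X_j$.

Suppose the $X_j$ belong to one tame family. Then $\lim X_j$ is tame by (O4), and has dimension at most $\max_j\dim X_j$ by (O3). This gives the following.

$(*)$ *If $\lim X_j$ has interior, then one fixed ball lies in almost all $X_j$.*

Indeed, the boundaries $\partial X_j$ in $G$ have a closed limit of dimension less than $D$. Choose a closed coordinate ball inside $\lim X_j$ that misses this limit. For almost all $j$, the ball meets $X_j$ and misses $\partial X_j$. Being connected, it lies in $X_j$.

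A *limit fibre* from a sequence of states $(y_j)$ is a set $\lim X(y_j,L,y_j')$ with $L$ fixed. The states need not be bounded. We prove the following by induction on the units.

**(U)** *From every sequence of states, some limit fibre has interior.*

This implies the proposition. If uniform blindness failed, we could choose $y_j$ from which no fibre of length at most $j$ contains a set $gB_{1/j}$. That contradicts (U) and $(*)$.

The empty stack satisfies (U). Suppose the lower stack does, and add a unit of dimension $k<c(\mathfrak g)$.

**A limit fibre of dimension at least $D-k$.** Take any sequence $(y_j)$. By (U) and $(*)$, there are a length $L$, lower endpoints $\bar y'_j$, and a fixed nonempty semialgebraic open set $B\subset G$ contained in almost all of the corresponding lower fibres.

By (O2), choose for each $g\in B$ a word with product $g$ and lower endpoint $\bar y_j'$, tamely in $g$ and the states. Let $f_j(g)\in\mathbb R^k$ be the final state of the new unit. The discontinuity sets of the $f_j$ lie in one tame family and have dimension less than $D$. Choose a closed coordinate ball $B'\subset B$ that misses their limit. Almost all $f_j$ are continuous on $B'$.

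By Theorem 1, each such $f_j$ has a level set whose $\varepsilon$-neighbourhood has volume at least $c\varepsilon^k$, with $c>0$ independent of $j$ and $\varepsilon\in(0,1)$. This level set lies in a fibre $X_j$ of length $L$ of the enlarged stack. For each $\varepsilon$, almost all $X_j$ lie within $\varepsilon$ of $\lim X_j$. So the $2\varepsilon$-neighbourhood of $\lim X_j$ has volume at least $c\varepsilon^k$.

If $\lim X_j$ has dimension $e$, (O3) bounds this volume by $O(\varepsilon^{D-e})$. Hence $e\ge D-k$.

**A limit fibre with interior.** Let $X$ be a limit fibre from $(y_j)$ of the largest possible dimension. Let $X'$ be a limit fibre of dimension at least $D-k$ from its sequence of endpoints. By (4), $X'X$ lies in a limit fibre from $(y_j)$, so $\dim(X'X)=\dim X$. Lemma 1 gives a subalgebra of codimension at most $k$. It equals $\mathfrak g$, and $X$ has interior. □

### A.4 Proof of Theorem 2

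Put $m=n-2$ and $G=SL_m(\mathbb R)$. Choose $O\subset G$ as in Section 3.2, consisting of matrices whose entries exceed some $a>0$. Choose $\lambda>0$ so that the column sums of $\lambda g$ are at most $1$ for all $g\in O$. We use two kinds of stochastic matrices.

- The letter $g\in O$ acts on states $1,\dots,m$ by $\lambda g$ and sends the missing mass to state $m+1$. It fixes states $m+1$ and $n$.
- The test letter sends states $1,\dots,m$ to $n$, sends $m+1$ to $1$, and fixes $n$.

A *round* is a word $g_1,\dots,g_L$ followed by the test letter. Starting from state $1$, it ends in the absorbing state $n$ with probability

$$p=\|\lambda^Lg_L\cdots g_1e_1\|_1,$$

and otherwise returns to state $1$.

Every unit has dimension at most $m-2<c(\mathfrak g)$. Proposition 2 applies to the stack restricted to the letters in $O$, and gives $L_0$ and $\delta$.

**Two rounds that the stack confuses.** Run two copies of the stack from a common state. Let $x,x'\in\mathbb R^m$ be the masses on the first $m$ states, conditional on starting the round in state $1$. Initially $x=x'=e_1$.

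Suppose the copies are in the same state and $x'\ge Rx$ entrywise. Take a fibre from that state, of length $L\le L_0$, containing a set $gB_\delta$. Let $s$ multiply $x$ by $1+\delta$ and multiply $x^\perp$ by $(1+\delta)^{-1/(m-1)}$. Then $s\in B_\delta$.

Feed the first copy a word of this fibre with product $g$, and the second copy one with product $gs$. The copies again reach the same state. Since $gs$ is a product of positive matrices,

$$\lambda^Lgs\,x'\ \ge\ R\,\lambda^Lgs\,x\ =\ (1+\delta)R\;\lambda^Lg\,x .$$

Do this $J$ times and append the test letter. From every stack state, we obtain two rounds with a common endpoint whose absorption probabilities satisfy

$$p'\ge Rp,\qquad p'\ge(\lambda a)^{JL_0},\qquad\text{where }R=(1+\delta)^J .$$

**Amplification.** Starting from the initial state, concatenate such pairs of rounds. Stop when $\sum_ip_i'$ first reaches $\sqrt R$. This happens because the lower bound on $p'$ does not depend on the state.

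The first input word has target at most $\sum_ip_i\le(\sqrt R+1)/R$. The second has target $1-\prod_i(1-p_i')\ge1-e^{-\sqrt R}$. The stack ends in the same state on both. As $J\to\infty$, the difference between the targets tends to $1$, so the error is at least $1/2$. □

### A.5 Proof of Theorem 3

Let $\varepsilon<1$ be the error. Suppose that every $y\in Y$ admits work words $v,v'$ with $F_v(y)=F_{v'}(y)$ and $\rho_v\ne\rho_{v'}$.

Let $E\subset Y\times\mathbb C$ be the closure of the set of pairs (stack state, target) reached by words that end in a probe. The set $E$ is compact. By continuity, $|o(y)-z|\le\varepsilon$ on $E$, and $E$ is invariant under

$$(y,z)\mapsto\big(F_V(F_v(y)),\ z\operatorname{Tr}(V\rho_v)\big)\tag{5}$$

for every work word $v$ and probe $V$.

Fix $\eta>0$. Let $C_\eta$ be the set of tuples $(y,z,z',s)$ with $s\in[0,\pi]$ and

$$(y,z),\,(y,z')\in E,\qquad z'\bar z=|z'z|\,e^{is},\qquad |z|,|z'|\ge e^{-\eta s}.$$

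This set is compact. It is nonempty, because the single probe $V=I$ gives a tuple with $z=z'=1$ and $s=0$. Choose a tuple with the largest $s$.

Suppose $s<\pi$. Take $v,v'$ as above at $y$, and put $\Delta=\rho_{v'}-\rho_v\neq0$. Use the probe $V=e^{i\theta\Delta}$, which is diagonal in the classical case. Let $\alpha=\operatorname{Tr}(V\rho_v)$ and $\alpha'=\operatorname{Tr}(V\rho_{v'})$. As $\theta\downarrow0$,

$$\log\alpha=i\theta\operatorname{Tr}(\Delta\rho_v)+O(\theta^2),\qquad\log\alpha'=i\theta\operatorname{Tr}(\Delta\rho_{v'})+O(\theta^2).$$

Both traces are real. Therefore

$$\sigma:=\arg\alpha'-\arg\alpha=\theta\operatorname{Tr}(\Delta^2)+O(\theta^2),\qquad \log|\alpha|,\ \log|\alpha'|=O(\theta^2).$$

For small $\theta$ we have $0<\sigma\le\pi-s$ and $|\alpha|,|\alpha'|\ge e^{-\eta\sigma}$. Apply (5) with $v$ to $(y,z)$ and with $v'$ to $(y,z')$. The two stack states agree, so we obtain a tuple of $C_\eta$ with angle $s+\sigma$. This contradicts maximality.

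Hence $s=\pi$, and

$$2\varepsilon\ge|z-z'|=|z|+|z'|\ge2e^{-\eta\pi}.$$

Letting $\eta\to0$ gives $\varepsilon\ge1$, a contradiction. □

### A.6 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Shrink the open set in Definition 3 to a bounded semialgebraic open set $O$. By (O2), choose tamely for each $g\in O$ a work word $w(g)$ of the given length that acts as $x\mapsto\lambda gx$. Reading $w(g)$ as one step gives a tame stack with tokens in $O$. Its units keep their dimensions. A $K$-reset unit remains one, since $K$ together with the constant maps is closed under composition. By Proposition 1, this stack is blind.

Suppose the error is less than $1$, and take $y$ from Theorem 3. Let $v$ be a work word whose Bloch vector $x$ is not fixed by $G$. From $F_v(y)$, some fibre $X$ of some length $L$ has interior. The corresponding extensions of $v$ lead from $y$ to a single stack state, and have Bloch vectors $\lambda^Lgx$ for $g\in X$.

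By Theorem 3, these vectors coincide. The stabilizer of $x$ then has interior in the connected group $G$, so it equals $G$. This contradicts the choice of $x$. □

*Proof of Theorem 5.* The Lie algebra of the conformal group in Definition 4 maps onto $\mathfrak{so}(k)$ with solvable kernel. Each of its simple subalgebras therefore embeds in $\mathfrak{so}(k)$ and is compact. Thus conformal units satisfy the hypothesis of Theorem 4 for every noncompact simple $\mathfrak g$.

For the first part, let $G\subset\Gamma$ be the connected subgroup with Lie algebra $\mathfrak{sl}_2(\mathbb R)$. The set $N$ contains a neighbourhood of the identity in $G$, and generates $\Gamma$ as a semigroup. The reachable Bloch vectors therefore span $\mathbb R^m$, and $G$ moves one of them. So the task contains $G$, and Theorem 4 applies.

For the second part, we recall the structure of connected amenable linear groups (see Moore, 1979). Take a composition series of $\mathbb R^m$ under $\Gamma$. On each irreducible quotient, the Lie algebra has a reductive image $\mathfrak z\oplus\mathfrak s$, with $\mathfrak z$ central and $\mathfrak s$ semisimple.

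A noncompact $\mathfrak s$ would contain $\mathfrak{sl}_2(\mathbb R)$, which would lift to $\operatorname{Lie}(\Gamma)$ by Levi's theorem. So $\mathfrak s$ is compact. By Schur's lemma, $\mathfrak z$ lies in a copy of $\mathbb R$ or $\mathbb C$ that commutes with the action. Hence $\Gamma$ acts on the quotient by positive scalars times elements of a compact group. In an invariant inner product for that compact group, the action is conformal.

In a suitable basis, all work letters are thus block triangular with conformal diagonal blocks. Use one unit for each block, and place the off-diagonal terms in its offset. A probe resets these units. One further complex unit multiplies $z$ by $\operatorname{Tr}(V\rho)$ at each probe. This stack is continuous, tame and conformal, and it computes (3) exactly. □

### A.7 Proofs of the Corollaries

*Proof of Corollary 1.* Put $n=d/2$, $m=n^2-1$ and $G=SL_m(\mathbb R)$. Let $\rho_*$ be pure. As work letters, take $x\mapsto\lambda gx$ for $g$ near the identity, with $\lambda$ small enough that these are channels. The task contains $G$, and Section 3.1 realizes it in one head of qudit dimension $d$. By (2), $c(\mathfrak g)\ge n^2-2$. Since $\mathfrak g$ is noncompact, Theorem 4 gives the bound.

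For $n=2$, take instead all qubit channels of Kraus rank at most two as work letters. A probe is a unitary followed by the reset of one qubit to a pure state, so it has Kraus rank two.

It remains to check that this task contains $SL_3(\mathbb R)$. Dephasing about a coordinate axis has Kraus rank two. It multiplies the other two Bloch coordinates by a chosen factor $c_i\in(0,1)$. The three dephasings compose to

$$\operatorname{diag}(c_2c_3,\ c_1c_3,\ c_1c_2).$$

These products cover all diagonal matrices near $I/4$. By the singular value decomposition, every $g/4$ with $g$ near $I$ is such a product between two rotations. Absorbing the rotations into the outer factors gives a work word of length three. □

*Proof of Corollary 2.* Let the token consist of a matrix $M$ and rotations $e^{i\theta_q}$. The Kraus operators

$$\sqrt{M_{q'q}}\ |q'\rangle\langle q|\otimes\operatorname{diag}(1,e^{i\theta_q})$$

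define a channel on $\mathbb C^3\otimes\mathbb C^2$. Start it in $|1\rangle\otimes|+\rangle$. The lower off-diagonal entry of the reduced qubit state is then $\frac12\mathbb E[e^{i\varphi_t}]$.

For the lower bound, restrict to two kinds of tokens. Work letters do not turn the heading, and act on the mode by $x\mapsto\lambda gx$, with $g$ near the identity of $SL_2(\mathbb R)$ and $\lambda$ small. Probes turn the heading and send every mode to $1$. The turns at different probes are independent, so this is a classical probed task. It contains $SL_2(\mathbb R)$, and Theorem 4 applies. □

**Subgroups of the hard instance.** Take $\|\lambda g\|_2\le1/2$. The task is linear in $z\rho\in\mathbb C^3$. A work letter has one singular value $1$ and two singular values at most $1/2$. A probe has rank one. Every element of the closed semigroup they generate therefore has norm at most $1/2$ on the second exterior power. Its idempotents have rank at most one, so its subgroups are abelian.

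### A.8 Transition-Family Comparison

The entries of Table 1 follow from Theorem 2 and Corollary 1 once the units are identified. Real and complex diagonal entries are conformal units of dimensions one and two. A qubit head is a unit of dimension three. A matrix state multiplied on the left by a $k\times k$ transition gives one unit of dimension $k$ for each column.

A PD-SSM layer (Terzić et al., 2025) has the form $x_t=P_tD_tx_{t-1}+b_t$ on $\mathbb C^N$. Here $D_t$ is diagonal, and $P_t$ is the matrix of a map $\pi_t$ on the coordinates. Store the coordinates in registers $1,\dots,N$, through a bijection $\sigma_t$ from registers to coordinates.

Assign each coordinate $i$ in the image of $\pi_t$ to the largest register $r$ with $\pi_t(\sigma_{t-1}(r))=i$. Assign the remaining coordinates to the remaining registers in increasing order. These receive only their offsets.

The bijection $\sigma_t$ takes finitely many values, so it fits in one real unit. Given that unit, the new value of register $r$ depends on no register above $r$. A tame PD-SSM layer is therefore a tame stack of units of dimension at most two, whatever its width.

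## B Related Work

**Lower bounds for deep state-space models.** Merrill et al. (2024) bound diagonal SSMs through circuit complexity, and Shakerinava et al. (2026) characterize the groups they track at finite precision. Rochau (2027) characterizes the finite groups decided by continuous linear stacks with given block sizes in exact arithmetic, without assuming tameness. These obstructions disappear once arbitrary permutation heads are allowed. Theorem 2 allows arbitrary finite automata as heads, and Theorem 4 allows orthogonal heads of any size.

**Decompositions beyond finite automata.** The closest structural predecessor is Krener (1977). He decomposed differentiable systems with finite-dimensional Lie algebras into cascades with simple and one-dimensional factors, and treated those factors as indecomposable. Heo et al. (2026) show that stacks with commuting generators have solvable Lie algebras, and that depth reduces approximation error on short intervals. The view of simple Lie algebras as primes for exact simulation belongs to this line of work, and Lemma 1 is a rank argument of the kind used in geometric control. What is new here is that the obstruction survives at every nontrivial error level, for noncompact algebras inside bounded tasks, and for tame discrete-time stacks with resets or small nonlinear heads.

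**Probabilistic automata and beliefs.** Maler (1995) and Carlsson & Yu (2015) decompose the random machine itself. They do not give a deterministic cascade that computes its distribution. Approximation of probabilistic automata by finite automata can fail (Paz, 1971), and Theorem 2 concerns approximators with real-valued memory. Siems et al. (2026) identify renormalization after observations as a difficulty for linear recurrences. Our tasks involve no renormalization.

**Amplification with finite memory.** Comparing rare events by repetition, as in Appendix A.4, goes back to Freivalds (1981). The weak probe in Appendix A.5 follows Aaronson & Drucker (2011), who use small rotations of a quantum memory to detect arbitrarily small changes in the bias of a coin. Here the confusable inputs change with the state of the stack, and their difference could shrink from round to round. Proposition 2 and the maximal-angle argument of Theorem 3 overcome this in the two settings.
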